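# How overconfident is the Gaussian kernel?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional variance of the Gaussian kernel can be factorially small. This has been taken to mean that its credible intervals are catastrophically overconfident, whether or not hyperparameters are estimated. We prove that maximum likelihood estimation of one multiplicative scale rules this out for new data drawn like the training data. Let $L$ be essentially the logarithm of the condition number of the kernel matrix. For every data distribution and every sample size $n$, an interval of $t$ conditional standard deviations misses with probability at most $CL^d(t^{-2}+h/n)$. Here $h$ measures the complexity of whatever else is learned, such as a lengthscale or the feature map of a deep kernel. Nothing is assumed about the latent function. The proof rests on a matrix inequality in which the factor $L^d$ is sharp in every dimension. We also treat nuggets, inverse multiquadrics and Gevrey kernels. When scale and lengthscale are both fitted by maximum likelihood to a Matérn sample path, overconfidence is at most of order $(\log n)^{d/2}$, and the conditional variance returns to its prior value away from the data.

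## 1 Introduction

A Gaussian process attaches an error bar to every prediction, and the kernel decides its length. For the Gaussian kernel

$$k(x,x')=\exp\Big(-\frac{|x-x'|^2}{2\ell^2}\Big),\qquad x,x'\in\mathbb R^d, \tag{1.1}$$

Karvonen and Oates (2026) identify two problems. The conditional variance decays factorially, even far from the data, and the kernel matrix is correspondingly ill-conditioned. From the first they conclude that catastrophic overconfidence can hardly be avoided, and in their Remark 3.3 they argue that estimating a lengthscale or a scale does not help. Their Section 6 leaves kernel learning open and suggests avoiding analytic activation functions in deep kernels.

Overconfidence concerns the ratio of the prediction error to the reported standard deviation. Their theorems bound the denominator for a fixed kernel. In practice the kernel is multiplied by a scale fitted to the data, and the fitted scale can be as large as the variance is small. This article bounds the ratio for the fitted model. The two effects cancel to within a power of the *logarithm* of the condition number.

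### 1.1 Contributions

Let $K$ be the kernel matrix of $n$ inputs and put

$$L=\log\frac{en}{\lambda_{\min}(K)}. \tag{1.2}$$

Since $1\le\lambda_{\max}(K)\le n$, we have $\log\operatorname{cond}K\le L\le\log\operatorname{cond}K+\log(en)$. Thus $L$ is roughly the number of digits needed to invert $K$.

**Result 1: A hidden nugget.** For any inputs, a Gaussian kernel matrix dominates $cL^{-d}$ times the diagonal matrix of its leave-one-out variances (Theorem 3.1). Consequently most standardised leave-one-out errors are $O(L^{d/2})$, whatever the responses. The exponent cannot be improved (Proposition 3.2).

**Result 2: Coverage under kernel learning.** The same bound holds for prediction of new independent data, uniformly over lengthscales and feature maps, up to an additive complexity term (Theorem 4.1). This is the main result. The distribution of the data and the learning algorithm are arbitrary. Theorem 4.2 allows a nugget, which may also be learned.

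**Result 3: No lengthscale leads to catastrophe.** If the inputs have a bounded density on a cube, overconfidence is at most polynomial in $n$, even where the variance decays factorially (Theorem 5.1). For a Matérn sample path and the maximum likelihood lengthscale it is at most polylogarithmic, both among the data and in regions without data (Theorem 5.3).

### 1.2 Overconfidence in the literature

Karvonen et al. (2020) show that the maximum likelihood scale limits overconfidence to order $\sqrt n$ when the latent function lies in the reproducing kernel Hilbert space. For Sobolev kernels they also treat certain rougher functions. Wang (2021), Naslidnyk et al. (2025) and Karvonen and Bachoc (2025) obtain further results for finitely smooth kernels. The Hilbert space of the Gaussian kernel contains only entire functions, so these results do not reach the misspecification at issue here.

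For the Gaussian kernel, Xu and Stein (2017) study the scale estimator for particular univariate functions, and Pramanick and Karvonen (2026) bound lengthscale estimators for fixed univariate functions. Qaqish et al. (2026) develop maximum likelihood asymptotics for the well-specified model with noise.

The closest coverage result is due to Hadji and Szabó (2021). In a white noise model, with a prior that imitates the Gaussian kernel, empirical Bayes credible balls fail if they are inflated by $o(\sqrt{\log n})$, while inflation by a multiple of $\log n$ covers polished-tail functions. We know of no earlier coverage bound for interpolation with (1.1) that allows an arbitrary latent function. Conformal prediction (Vovk et al., 2005) is distribution-free, but it replaces the credible interval with a different one.

Several ideas in the proofs are borrowed. Conjugating an operator by an exponential to show that its inverse is local goes back to Combes and Thomas (1973). General results of this kind, such as that of Demko et al. (1984), give a range polynomial in the condition number, whereas we need a range of order $\sqrt L$. Ghost samples are due to Vapnik and Chervonenkis (1971), and counting influential points is in the spirit of sample compression (Littlestone and Warmuth, 1986). The proof of Theorem 5.1 imitates unique decoding of Reed–Solomon codes.

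### 1.3 What remains of the case against the Gaussian?

Ill-conditioning remains, and so does overconfidence when the scale is not estimated. Our bounds are one-sided: they do not say that the mean is accurate or that the intervals are short. Apart from Theorem 5.3(c), the results concern new inputs distributed like the old ones. Some such restriction is necessary, because an arbitrary function can be altered at will where there are no data. We do not compute the constants, and we do not know whether the exponent $d$, which is optimal in Theorem 3.1, remains optimal for independent data.

## 2 Fitted Gaussian processes

### 2.1 Kernels

Let $\Phi(x)=\int e^{i\omega\cdot x}S(\omega)\,d\omega$, where $S$ is an even probability density on $\mathbb R^d$. We assume that, for some $\rho,\eta>0$ and $b\in\mathbb R$,

$$S(\omega)\asymp(1+|\omega|)^b\exp(-\rho|\omega|^\eta)\qquad\text{on }\mathbb R^d. \tag{2.1}$$

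This covers the Gaussian kernel ($\eta=2$), integrable inverse multiquadrics ($\eta=1$) and the Gevrey kernels of Karvonen and Oates ($\eta<1$). Put

$$d_*=d\max(1,1/\eta),$$

so that $d_*=d$ for the analytic kernels in this class.

Given a measurable *feature map* $g:\mathcal X\to\mathbb R^d$, we use the kernel $k(x,x')=\Phi(g(x)-g(x'))$. A lengthscale corresponds to $g(x)=x/\ell$, and a deep kernel to a neural network $g$. Unless stated otherwise, the positive constants $c$ and $C$ depend only on $S$ and $d$ and may change between occurrences.

### 2.2 Credible intervals

Given data $(x_i,y_i)_{i=1}^n$, we model $\mathsf y=(y_1,\dots,y_n)$ as centred Gaussian with covariance $s^2G$. Here $G=K+\tau I$, the scale is $s$, and $\tau\in[0,1]$ is a nugget. Except in Theorem 4.2 we consider interpolation, so that $\tau=0$. With $\mathsf k(x)=(k(x,x_i))_{i=1}^n$, define

$$\mu(x)=\mathsf k(x)^{\mathsf T}G^{-1}\mathsf y,\qquad v(x)=1+\tau-\mathsf k(x)^{\mathsf T}G^{-1}\mathsf k(x),\qquad \hat s^2=\frac{\mathsf y^{\mathsf T}G^{-1}\mathsf y}{n}.$$

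These are the conditional mean, the conditional variance of a new observation at unit scale, and the maximum likelihood estimate of $s^2$. We say that $(x,y)$ is *missed at level $t$* if

$$|y-\mu(x)|>t\,\hat s\sqrt{v(x)}.$$

For independent and identically distributed data, $\operatorname{miss}(t)$ denotes the conditional probability, given the data, that one further draw is missed at level $t$. The responses may be exact values $f_0(x_i)$ of any measurable function, or they may be noisy.

## 3 The hidden nugget

Let $v_i=1/(K^{-1})_{ii}$ be the variance at $x_i$ given the other inputs. Any non-negative diagonal matrix dominated by $K$ has $i$th entry at most $v_i$. In particular $\lambda_{\min}(K)\le v_i$, which is the uncertainty relation of Schaback (1995). The first theorem is a converse that holds for all inputs at once.

**Theorem 3.1 (Hidden nugget).** *Let $x_1,\dots,x_n\in\mathbb R^d$ be distinct, $n\ge2$, and let $k(x,x')=\Phi(x-x')$. Then*

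$$K\succeq cL^{-d_*}\operatorname{diag}(v_1,\dots,v_n). \tag{3.1}$$

*For any responses and any $t>0$, the fraction of data points missed at level $t$ by the model fitted to the other $n-1$ points is at most*

$$CL^{d_*}\Big(\frac1{t^2}+\frac1n\Big). \tag{3.2}$$

*Proof.* See Section 6.3. Multiplying the data by a slowly oscillating exponential changes the quadratic form of $K^{-1}$ by only a bounded factor. Averaging over such exponentials removes the interaction between distant inputs. ∎

No regularity of the inputs is required, and the variances $v_i$ may differ from one another by factors exponential in $L$.

**Proposition 3.2 (Sharpness).** *For the Gaussian kernel and every $d\ge1$, there is a sequence of datasets with $L\to\infty$ and $L^d/n\to0$ in which at least half of the points are missed at level $cL^{d/2}$ by the model fitted to the others.*

*Proof.* See Section 6.3. ∎

Hence $L^d$ cannot be replaced by $o(L^d)$ in (3.1) or (3.2).

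## 4 Kernel learning

Let $\mathcal G$ be a class of feature maps with finite covering numbers. Write $H(r)$ for the logarithm of the smallest number of its elements needed to approximate every $g\in\mathcal G$ to within $r$, uniformly on $\mathcal X$.

**Theorem 4.1 (Coverage in interpolation).** *Let $(x_i,y_i)_{i=1}^n$ be independent draws from any distribution on $\mathcal X\times\mathbb R$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, the following holds simultaneously for all $t>0$ and all $g\in\mathcal G$ whose kernel matrix is invertible:*

$$\operatorname{miss}(t)\le CL^{d_*}\bigg(\frac1{t^2}+\frac{H(e^{-CL})+\log(2L/\delta)}{n}\bigg).$$

*Here $L$ is computed by (1.2) from the kernel matrix of $g$ at the observed inputs.*

*Proof.* See Section 6.4. The main step shows that, for one kernel, overconfident training sets are exponentially rare. ∎

**Theorem 4.2 (Coverage with a nugget).** *In the same setting, with probability at least $1-\delta$, the following holds simultaneously for all $t>0$, $g\in\mathcal G$ and $\tau\in(0,1]$. With $L_\tau=\log(en/\tau)$,*

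$$\operatorname{miss}(t)^2\le CL_\tau^{d_*+1}\bigg(\frac1{t^2}+\frac{H(e^{-CL_\tau})+L_\tau+\log(1/\delta)}{n}\bigg).$$

*Proof.* See Section 6.4. ∎

Because the bounds are simultaneous, $g$ and $\tau$ may be selected from the data in any way.

Suppose that $g$ has $p$ parameters in $[-1,1]$ and is $B$-Lipschitz in them, in the maximum norm and uniformly in $x$. Then $H(r)\le p\log(2+2B/r)$, and the complexity term is of order $p(L+\log(2+B))/n$. Consider, for example, a deep kernel with a Gaussian base, with $B$ and $1/\tau$ at most polynomial in $n$. If $p=o(n/(\log n)^{d+2})$, its overconfidence is at most of order $(\log n)^{(d+1)/2}$. Here $d$ is the dimension of the features, and it is irrelevant whether the activation is analytic. The bounds say nothing when $p$ is comparable to $n$, and large deep kernels are known to overfit (Ober et al., 2021).

## 5 Estimating the lengthscale

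In this section the kernel is (1.1), and the inputs are independent with a bounded density on $[0,1]^d$. The density may vanish on part of the cube, and constants may depend on its bound.

If the lengthscale is fixed, then $L^d$ is at least of order $n$ and Theorem 4.1 says nothing. The next theorem covers this case.

**Theorem 5.1 (Any lengthscale).** *Let the pairs $(x_i,y_i)$ be independent and identically distributed, with any conditional law of $y_i$ given $x_i$. For any estimator $\hat\ell\in[n^{-3},1]$,*

$$\mathbb E\operatorname{miss}(n^4)\le Cn^{-1/5}.$$

*Proof.* See Section 6.5. ∎

Estimation of the scale is essential. If the responses are independent random signs, every predictor errs by at least one with probability at least $1/2$. At a fixed scale the standardised error is then at least $v(x)^{-1/2}$, which can be factorially large.

**Corollary 5.2.** *In the setting of Theorem 5.1, $\operatorname{miss}(L^{4d+8})\to0$ in probability, where $L$ is evaluated at $\hat\ell$.*

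*Proof.* If $n<L^{d+2}$, use Theorem 5.1. Otherwise use Theorem 4.1 with $\delta=1/n$. The maps $x\mapsto x/\ell$ satisfy $H(e^{-CL})\le C'L$, so the bound is $O(1/L)=O(1/\log n)$. ∎

The last theorem concerns the standard procedure, in which both hyperparameters maximise the likelihood. Its constants may also depend on the law of $f_0$.

**Theorem 5.3 (Maximum likelihood).** *Let $y_i=f_0(x_i)$, where $f_0$ is independent of the inputs and is a Gaussian process with a continuous mean and a Matérn covariance of any order. Let $(\hat s,\hat\ell)$ maximise the likelihood of the model (1.1) over $s>0$ and $\ell\in[n^{-3},1]$. With probability tending to one:*

*(a) $L\le C\log n$ and $\hat\ell\le Cn^{-1/d}\sqrt{\log n}$.*

*(b) For all $t>0$, conditionally on $f_0$ and the data,*

$$\operatorname{miss}(t)\le C(\log n)^d\Big(\frac1{t^2}+\frac{\log n}{n}\Big).$$

*(c) $v(x)\ge1-n^{-2}$ at every $x\in[0,1]^d$ whose distance from the inputs is at least $Cn^{-1/d}\log n$.*

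*Moreover, the supremum of $|f_0(x)-\mu(x)|/(\hat s\sqrt{v(x)})$ over the points in (c) is $O_P((\log n)^{d/2})$.*

*Proof.* See Section 6.5. ∎

In this setting, contrary to Remark 3.3 of Karvonen and Oates (2026), estimating the lengthscale removes the global decay of the variance. It also makes the condition number polynomial in $n$.

## 6 Proofs

### 6.1 Hilbert space and matrix identities

We work in the feature space. A *point* $z$ is a location in $\mathbb R^d$ carrying a response $y_z$. Points with different indices are regarded as different even if their locations agree.

For a finite set $Z$ of points, write $G_Z=K_Z+\tau I$ and

$$Q(Z)=\mathsf y_Z^{\mathsf T}G_Z^{-1}\mathsf y_Z,\qquad L(Z)=\log\frac{e|Z|}{\lambda_{\min}(G_Z)}.$$

Let $\mu_Z$ and $v(\cdot\mid Z)$ be the conditional mean and variance given $Z$.

The reproducing kernel Hilbert space consists of the functions $f(x)=\int\hat f(\omega)e^{i\omega\cdot x}d\omega$ with $\|f\|^2=\int|\hat f|^2/S<\infty$. We allow complex values. If $\tau=0$, then $\|\mu_X\|^2=Q(X)$ and

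$$|f(z)|^2\le v(z\mid X)\,\|f\|^2\qquad\text{whenever }f\text{ vanishes on }X. \tag{6.1}$$

See Wendland (2005, Chapters 10, 11 and 13) for these facts.

Let $Z$ be the disjoint union of $X$ and $T$, and let $M$ be the $T\times T$ block of $G_Z^{-1}$. Put $\alpha=G_Z^{-1}\mathsf y_Z$ and $\mathsf e=(y_z-\mu_X(z))_{z\in T}$. Block inversion gives

$$(M^{-1})_{zz}=v(z\mid X),\qquad \alpha_T=M\mathsf e,\qquad Q(Z)-Q(X)=\mathsf e^{\mathsf T}M\mathsf e=\alpha_T^{\mathsf T}M^{-1}\alpha_T. \tag{6.2}$$

Define $\Delta(z\mid X)=Q(X\cup z)-Q(X)$. Taking $T$ to be a single point shows that

$$\Delta(z\mid X)=\frac{(y_z-\mu_X(z))^2}{v(z\mid X)},\qquad \Delta(z\mid Z\setminus z)=\frac{\alpha_z^2}{(G_Z^{-1})_{zz}}. \tag{6.3}$$

Thus the model fitted to $X$ misses $z$ at level $t$ exactly when $\Delta(z\mid X)>t^2Q(X)/|X|$.

### 6.2 Locality

In the following lemmas $L\ge1$ is a free parameter. Put

$$w(L)=L^{\max(0,\,1-1/\eta)}.$$

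For $|\xi|\le1$, assumption (2.1) bounds both $S(\omega)$ and $S(\omega)^2/S(\omega+\xi)$ by $Ce^{-\rho|\omega|^\eta/2}$. We may therefore fix $R=CL^{1/\eta}$ such that

$$\int_{|\omega|>R}\Big(S(\omega)+\frac{S(\omega)^2}{S(\omega+\xi)}\Big)d\omega\le e^{-L}\qquad(|\xi|\le1). \tag{6.4}$$

If $|\omega|\le R$ and $|\xi|\le1/w(L)$, then $|\omega+\xi|^\eta-|\omega|^\eta\le C$, and so

$$S(\omega)\le CS(\omega+\xi). \tag{6.5}$$

**Lemma 6.1.** *Let $L(Z)\le L$, $|\xi|\le1/w(L)$ and $E=\operatorname{diag}(e^{i\xi\cdot z})_{z\in Z}$. Then $EG_ZE^*\preceq CG_Z$. If $\tau=0$, then also $\|e^{i\xi\cdot x}f\|\le C\|f\|$ for every $f=\sum_{z\in Z}a_z\Phi(\cdot-z)$.*

*Proof.* Let $\hat a(\omega)=\sum_z a_ze^{-i\omega\cdot z}$. Then $a^*K_Za=\|f\|^2=\int|\hat a|^2S$, and

$$a^*EK_ZE^*a=\int|\hat a(\omega+\xi)|^2S(\omega)\,d\omega,\qquad \|e^{i\xi\cdot x}f\|^2=\int|\hat a(\omega)|^2\frac{S(\omega)^2}{S(\omega+\xi)}\,d\omega.$$

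By (6.5), the region $|\omega|\le R$ contributes at most $Ca^*K_Za$ to either integral. By (6.4), the remainder is at most $|Z||a|^2e^{-L}\le a^*G_Za$. Conjugation by $E$ leaves $\tau I$ unchanged. ∎

**Lemma 6.2.** *On any ball of radius $w(L)$, every $f$ in the Hilbert space is within $(2e^{-L})^{1/2}\|f\|$ of a polynomial of degree at most $CL^{d_*/d}$. If $\tau=0$ and $L(Z)\le L$, the ball contains at most $CL^{d_*}$ points of $Z$.*

*Proof.* Centre the ball at the origin and write $w=w(L)$. Let $p=\lceil\max(L,e^2Rw)\rceil$, so that $p\le CL^{d_*/d}$. In the Fourier integral for $f$, discard $|\omega|>R$ and replace $e^{i\omega\cdot x}$ by its Taylor polynomial of degree $p-1$. The Taylor error is at most $(Rw)^p/p!\le e^{-p}$. By Cauchy–Schwarz and (6.4), the squared total error is at most $(e^{-2p}+e^{-L})\|f\|^2$.

Suppose that the ball contains more points of $Z$ than the dimension of this polynomial space. Then some real unit vector $a$ supported on those points annihilates the space. For $f=\sum_za_z\Phi(\cdot-z)$,

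$$\|f\|^2=\sum_z a_zf(z)\le(2|Z|e^{-L})^{1/2}\|f\|.$$

Hence $a^{\mathsf T}K_Za\le2|Z|e^{-L}<\lambda_{\min}(K_Z)$, which is impossible. ∎

Call a set *$L$-sparse* if its points are at mutual distances at least $r_0w(L)$. The constant $r_0\ge1$ is fixed in the next proof.

**Lemma 6.3.** *Let $L(Z)\le L$, and let $X$, $T$ and $M$ be as in (6.2).*

*(a) If every ball of radius $w(L)$ contains at most $P$ points of $T$, then $M\preceq CP\operatorname{diag}M$ and*

$$\sum_{z\in T}\Delta(z\mid Z\setminus z)\le CP\,Q(Z).$$

*(b) If $T$ is $L$-sparse, then $M\succeq c\operatorname{diag}M$ and*

$$\sum_{z\in T}\Delta(z\mid Z\setminus z)\ge c\,\big(Q(Z)-Q(X)\big),\qquad Q(Z)-Q(X)\ge c\sum_{z\in T}\Delta(z\mid X).$$

*Proof.* Apply Lemma 6.1 to $\xi$ and $-\xi$, invert, and restrict to $T$. This gives

$$cM\preceq\big(M_{zz'}e^{i\xi\cdot(z-z')}\big)_{z,z'\in T}\preceq CM\qquad(|\xi|\le1/w(L)).$$

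Fix a smooth even probability density supported in the unit ball, with characteristic function $\beta$. Average over $\xi$, drawing $w(L)\xi$ from this density. We obtain

$$cM\preceq M\circ B\preceq CM,\qquad B_{zz'}=\beta\big((z-z')/w(L)\big),$$

where $\circ$ is the entrywise product. The Schur product theorem gives

$$\lambda_{\min}(B)\operatorname{diag}M\preceq M\circ B\preceq\lambda_{\max}(B)\operatorname{diag}M.$$

The function $\beta$ decays faster than any power, and $\beta(0)=1$. In case (a) the absolute row sums of $B$ are therefore at most $CP$. In case (b) its off-diagonal absolute row sums are at most $1/2$, once $r_0$ is large enough. This proves both matrix inequalities.

By (6.3), the sum of $\Delta(z\mid Z\setminus z)$ over $T$ equals $\alpha_T^{\mathsf T}(\operatorname{diag}M)^{-1}\alpha_T$. Its two bounds follow from (6.2) by inverting the matrix inequalities. Finally, in case (b),

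$$\mathsf e^{\mathsf T}M\mathsf e\ge c\sum_zM_{zz}\mathsf e_z^2\ge c\sum_z\frac{\mathsf e_z^2}{(M^{-1})_{zz}}=c\sum_z\Delta(z\mid X).\qquad∎$$

### 6.3 Proofs for Section 3

**Proof of Theorem 3.1.** Let $Z$ be the dataset. By Lemma 6.2, Lemma 6.3(a) applies with $T=Z$ and $P=CL^{d_*}$. Inverting its matrix inequality gives (3.1).

A missed point satisfies $\Delta(z\mid Z\setminus z)>t^2Q(Z\setminus z)/(n-1)$, and hence $\Delta(z\mid Z\setminus z)>Q(Z)/(1+n/t^2)$. These increments sum to at most $CL^{d_*}Q(Z)$, which proves (3.2). ∎

**Proof of Proposition 3.2.** For $0<h\le1$, put $J=\lceil h^{-4}\rceil$ and $N=4dJ$. First consider the inputs $h,2h,\dots,Nh$ on the line, with $\ell=1$. Their kernel matrix $K_1$ is Toeplitz. By Poisson summation its symbol is

$$F(\theta)=\frac{\sqrt{2\pi}}h\sum_{m\in\mathbb Z}e^{-(\theta+2\pi m)^2/(2h^2)}.$$

Let $F_*=\sqrt{2\pi}\,h^{-1}e^{-\pi^2/(2h^2)}$. For $|\theta|\le\pi$ and $\varphi=\pi-|\theta|$,

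$$F_*e^{\pi\varphi/(2h^2)}\le F(\theta)\le CF_*e^{\pi\varphi/h^2}.$$

Thus $\lambda_{\min}(K_1)\ge F_*$. Fourier inversion and Cauchy–Schwarz give

$$(K_1^{-1})_{ii}=\sup_{a\ne0}\frac{a_i^2}{a^{\mathsf T}K_1a}\le\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\theta}{F(\theta)}\le\frac{Ch^2}{F_*}.$$

Convolve a string of $N-J$ ones with the $\operatorname{Binomial}(J,1/2)$ probabilities, and multiply the result by alternating signs. This produces $a\in\mathbb R^N$ with $|a_i|=1$ at $N-2J$ indices. The binomial factor contributes $\cos^{2J}(\varphi/2)\le e^{-J\varphi^2/4}$ to $|\hat a(\theta)|^2$. Since $\pi\varphi/h^2-J\varphi^2/4\le\pi^2$, Parseval's identity gives $a^{\mathsf T}K_1a\le CF_*N$.

Now take the $d$-fold product grid $Z$, with $n=N^d$, kernel matrix $K_1^{\otimes d}$ and responses $(K_1a)^{\otimes d}$. By (6.3),

$$\frac{\Delta(z\mid Z\setminus z)}{Q(Z)}\ge\Big(\frac c{h^2N}\Big)^d=\frac{c^dh^{-2d}}n$$

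at a fraction $(1-1/(2d))^d\ge1/2$ of the points. These points are missed at level $c'h^{-d}$. Finally, $\log n\le L\le Ch^{-2}$ and $n\ge h^{-4d}$. Let $h\to0$. ∎

### 6.4 Proofs for Section 4

Theorem 4.1 involves only the observed kernel matrix, so we must first control the effect of adding points.

Let $\tau=0$ and $L(X)\le L$. For distinct $x,x'\in X$ we have $e^{-L}\le\lambda_{\min}(K_X)\le1-\Phi(x-x')\le C|x-x'|$. Hence the points of $X$ are at mutual distances at least $2q(L)$, where $q(L)=c_0e^{-L}$ for a fixed $c_0\in(0,1]$.

**Lemma 6.4.** *Let $\tau=0$ and $L(X)\le L$.*

*(a) If $\operatorname{dist}(z,X)\ge q(L)$, then $v(z\mid X)\ge e^{-CL}$.*

*(b) There is a constant $C_1\ge1$ such that $L(X\cup T)\le C_1L$ whenever $T$ is $C_1L$-sparse, $|T|\le|X|$ and $\operatorname{dist}(T,X)\ge q(L)$.*

*Proof.* (a) We may assume that $v(z\mid X)\le1/2$. For $x\in X$, let $u_x$ be the kernel interpolant that equals one at $x$ and zero on the rest of $X$. Since

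$$\sum_{x\in X}u_x(z)\Phi(z-x)=1-v(z\mid X),$$

some $x$ has $|u_x(z)|\ge1/(2|X|)\ge e^{-L}$. Also $\|u_x\|^2=(K_X^{-1})_{xx}\le e^L$.

Choose $\xi$ parallel to $z-x$ with $\xi\cdot(z-x)=q(L)/w(L)$. Then $|\xi|\le1/w(L)$. The function $f=u_x\sin(\xi\cdot(\,\cdot-x))$ vanishes on $X$ and satisfies $|f(z)|\ge e^{-CL}$. Lemma 6.1 gives $\|f\|^2\le Ce^L$. Now apply (6.1).

(b) Block inversion gives

$$K_{X\cup T}^{-1}=\begin{pmatrix}K_X^{-1}&0\\0&0\end{pmatrix}+WMW^{\mathsf T},\qquad W=\begin{pmatrix}-K_X^{-1}K_{XT}\\I\end{pmatrix}.$$

Since $K_{TX}K_X^{-1}K_{XT}\preceq K_T$, we have $\|W\|^2\le1+|T|/\lambda_{\min}(K_X)\le1+e^L$. Therefore

$$L(X\cup T)\le CL+\log\|M\|. \tag{6.6}$$

This has two consequences. First, by (a), adding a single point at distance at least $q(L)$ gives $L(X\cup z)\le C_2L$.

Second, suppose that $M\succeq c\operatorname{diag}M$, with the constant of Lemma 6.3(b). Then $v(z\mid X)=(M^{-1})_{zz}\le1/(cM_{zz})$. By (a), $\|M\|\le\operatorname{tr}M\le e^{CL}$, and (6.6) gives $L(X\cup T)\le C_3L$.

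Take $C_2,C_3\ge1$ and put $C_1=C_2C_3$. We prove $L(X\cup T)\le C_3L$ by induction on $|T|$. If this bound holds with one point of $T$ removed, the first consequence, applied with $C_3L$ in place of $L$, gives $L(X\cup T)\le C_1L$. Lemma 6.3(b) now applies, and its constant does not depend on $C_1$. The second consequence improves the bound to $C_3L$. ∎

The next lemma supplies the exponential bound. For $L'\ge1$, partition $\mathbb R^d$ into congruent cubes of diameter $w(L')$, which we call *cells*.

**Lemma 6.5.** *Let $Y$ consist of $2n$ points, let $U\subset Y$ have at most $P\ge1$ points in each cell, and let $1\le j\le n$ be an integer. Call an $n$-point subset $X\subset Y$ fragile if there is $F\subset U\setminus X$ such that*

1. *$|F|\ge C_4Pj$;*
2. *$L(X\cup T)\le L'$ for every $L'$-sparse $T\subset F$;*
3. *$\Delta(z\mid X)>Q(X)/j$ for every $z\in F$.*

*If the constant $C_4$ is large enough, at most a fraction $e^{-j}$ of the $n$-point subsets are fragile.*

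*Proof.* Define a Markov chain on subsets of $Y$. At a set $Z$ with $L(Z)\le L'$ and $Q(Z)>0$, it deletes $z\in Z\cap U$ with probability

$$\frac{\Delta(z\mid Z\setminus z)}{CP\,Q(Z)}.$$

By Lemma 6.3(a), these probabilities sum to at most one. With the remaining probability, and at all other sets, the chain is killed. Let $\pi(Z,X)$ be the probability of moving from $Z$ to $X$ in $j$ steps.

Let $X$ be fragile. Each point of $F$ is within distance $r_0w(L')$ of at most $CP$ points of $F$. Choosing points one at a time shows that, for large $C_4$, the set $F$ has at least $(|F|/2)^j/j!$ subsets $T$ that are $L'$-sparse and have size $j$.

Fix such a $T$, and let $T'\subset T$ have size $i\ge1$. By Lemma 6.3(b) and condition 3, $Q(X\cup T')-Q(X)>ciQ(X)/j$. Since $i\le j$, this implies

$$\frac{Q(X\cup T')-Q(X)}{Q(X\cup T')}\ge\frac{c'i}{j}.$$

By the other inequality in Lemma 6.3(b), the chain at $X\cup T'$ deletes a point of $T'$ with probability at least $ci/(Pj)$. Multiplying over $i=j,\dots,1$ gives $\pi(X\cup T,X)\ge j!\,(c/(Pj))^j$. Consequently,

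$$\sum_{|Z|=n+j}\pi(Z,X)\ge\Big(\frac{c|F|}{2Pj}\Big)^j\ge e^j$$

for large $C_4$.

Now sum over the fragile sets. Each starting set $Z$ contributes at most one, and there are $\binom{2n}{n+j}\le\binom{2n}n$ starting sets. ∎

**Proposition 6.6.** *Fix a feature map, $\tau\in[0,1]$, $L\ge1$ and an integer $1\le j\le n$. Let $X$ be the training sample. Call a new point $z$ exceptional if $\Delta(z\mid X)>9Q(X)/j$, or if $\tau=0$ and $\operatorname{dist}(z,X)<q(L)$. Let $\varepsilon(X)$ be the conditional probability of this event.*

*(a) If $\tau=0$, then $\mathbb P\{L(X)\le L,\ \varepsilon(X)>CL^{d_*}j/n\}\le6e^{-j}$.*

*(b) If $\log(en/\tau)\le L$, then $\mathbb P\{\varepsilon(X)>C(L^{d_*+1}j/n)^{1/2}\}\le6e^{-j}$.*

*Proof.* In both parts we may assume that $L\ge\log(en)$. Draw a ghost sample of $n$ further points, and let $m\ge2$ be an integer. If $\varepsilon(X)>6m/n$, Chebyshev's inequality shows that at least $3m$ ghost points are exceptional with conditional probability at least $1/2$.

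Condition on the pooled sample $Y$. Then $X$ is a uniformly random $n$-point subset of $Y$. It suffices to bound by $3e^{-j}$ the probability that $Y\setminus X$ contains $3m$ exceptional points, together with $L(X)\le L$ in part (a). We use Hoeffding's inequality for sampling without replacement in the form

$$\mathbb P\{|X\cap A|\le|A|/4\}\le e^{-|A|/8}\qquad\text{for fixed }A\subset Y. \tag{6.7}$$

(a) Put $L'=C_1L$. By Lemma 6.2, we can choose $P=CL^{d_*}$ so that every $X$ with $L(X)\le L$ has at most $P/4$ points in each cell. Call a cell *crowded* if it contains more than $P$ points of $Y$, and let $U$ consist of the points of $Y$ in the other cells. Take $m=\lceil CL^{d_*}j\rceil$ with $C$ large. One of three cases must occur.

*At least $m$ ghost points are at distance less than $q(L)$ from $X$.* Join two points of $Y$ if their distance is less than $2q(L)$. No edge lies inside $X$. Assign each of the $m$ ghost points to a nearest training point. A training point and the $i$ ghost points assigned to it form a clique, which contains at least $i/2$ disjoint edges. A maximum matching, chosen from $Y$ alone, therefore has at least $m/2$ edges.

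The law of $X$ is that of independent fair coin tosses, conditioned on an event of probability at least $1/(2n+1)$. Hence the probability that no edge of the matching lies inside $X$ is at most $(2n+1)(3/4)^{m/2}\le e^{-j}$.

*At least $m$ ghost points lie in crowded cells.* The set $Y\setminus U$ then has at least $m$ points, and at most a quarter of them belong to $X$. By (6.7), this has probability at most $e^{-j}$.

*At least $m$ exceptional ghost points lie in $U$ and at distance at least $q(L)$ from $X$.* By Lemma 6.4(b), these points make $X$ fragile. Lemma 6.5 bounds the probability by $e^{-j}$.

(b) Put $L'=L+1$, so that $L(Z)\le L'$ for every $Z\subset Y$. Define crowded cells and $U$ as before, now with

$$P=(L^{d_*+1}n/j)^{1/2},\qquad m=\lceil CPj\rceil,$$

where $C$ is large. By Lemma 6.5, the probability that $U$ contains $m$ exceptional ghost points is at most $e^{-j}$. It remains to treat the crowded cells, of which there are at most $2n/P$.

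Put $u=(\tau Q(X)/j)^{1/2}$. Since $v(z\mid X)\ge\tau$, an exceptional point satisfies $|y_z-\mu_X(z)|>3u$. With $\alpha=G_X^{-1}\mathsf y_X$, the vector of training residuals is $\tau\alpha$, and

$$Q(X)=\|\mu_X\|^2+\tau|\alpha|^2.$$

Thus at most $j$ training residuals exceed $u$ in absolute value. Also $2e^{-L'}\|\mu_X\|^2\le u^2$. By Lemma 6.2, $\mu_X$ is within $u$ of a function $\psi$ that is a real polynomial of degree at most $CL^{d_*/d}$ on each crowded cell. The set

$$A=\{z\in Y\setminus U:\ |y_z-\psi(z)|>2u\}$$

therefore contains all exceptional ghost points in crowded cells, and at most $j$ training points.

This set is determined by $4n$ affine inequalities in $u$ and the coefficients of $\psi$. There are $N\le1+CL^{d_*}n/P$ such parameters. By the Sauer–Shelah lemma, $A$ belongs to a family, determined by $Y$, of at most $(4n+1)^{N+1}\le e^{m/16}$ sets. Since $m\ge16j$, inequality (6.7) and a union bound show that $|A|\ge m$ has probability at most $e^{-m/16}\le e^{-j}$. ∎

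**Proof of Theorems 4.1 and 4.2.** For each integer $L\ge1$, put $r=e^{-C_5L}$, where $C_5$ is chosen below, and take a minimal $r$-net of $\mathcal G$. For Theorem 4.2, also take a grid of at most $1+1/r$ nuggets in $(0,1]$ such that every nugget can be rounded up to the grid with error at most $r$. Let $N_L$ be the number of resulting models.

Apply Proposition 6.6, with $L+1$ in place of $L$, to every such model and every integer $j$ with

$$j_0(L):=\log(CL^2N_L/\delta)\le j\le n.$$

The failure probabilities sum to at most $\delta$. We work on the complementary event.

Fix any $g$ and $\tau$. Let $L$ be the ceiling of (1.2) for Theorem 4.1, and of $L_\tau$ for Theorem 4.2. Mark the quantities of an approximating model in the net by primes, and write $Q=Q(X)$. Since $\Phi$ is Lipschitz, the kernels differ uniformly by at most $Cr$. We also have $n\le e^L$, $\|G^{-1}\|\le e^L$ and $|\mathsf y|^2\le(n+1)Q$. For large $C_5$, it follows that $G/2\preceq G'\preceq2G$. The resolvent identity then gives, for every $x$,

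$$Q'\le2Q,\qquad |v(x)-v'(x)|\le re^{CL},\qquad |\mu(x)-\mu'(x)|\le re^{CL}\sqrt Q,$$

where $C$ does not depend on $C_5$. In particular, the primed model satisfies the hypothesis of Proposition 6.6 with parameter $L+1$.

Suppose that $(x,y)$ is not exceptional for the primed model. Then $v'(x)\ge e^{-CL}$, either by Lemma 6.4(a) or because $v'\ge\tau'$. For large $C_5$ we obtain $v'(x)\le2v(x)$ and $|\mu(x)-\mu'(x)|^2\le Qv(x)/n$. Hence

$$|y-\mu(x)|\le3\sqrt{Q'v'(x)/j}+\sqrt{Qv(x)/n}\le7\sqrt{Qv(x)/j}.$$

The point is therefore not missed at level $t$ if $j\ge49n/t^2$. Take $j=\lceil\max(49n/t^2,j_0(L))\rceil$. If $j\le n$, Proposition 6.6 gives the claimed bounds. If $j>n$, their right-hand sides exceed one. ∎

### 6.5 Proofs for Section 5

A subscript $\ell$ indicates the lengthscale in (1.1). The spectral density is proportional to $\ell^de^{-\ell^2|\omega|^2/2}$. Therefore, as $\ell$ increases,

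$$\ell^d\|f\|_\ell^2\ \text{ increases},\qquad \ell^{-d}K_\ell\ \text{ decreases in the Loewner order}. \tag{6.8}$$

We also need a crude bound. If $Z$ has at most $n+2$ points at mutual distances at least $n^{-3}$, then

$$L(Z)\le L_0:=Cn\log n\qquad\text{for every }\ell\le1. \tag{6.9}$$

To see this, rescale to $\ell=1$, which only increases the distances. Fix a function $\phi$ with $\phi(0)=1$ whose Fourier transform is bounded and supported in the unit ball. For $z\in Z$, consider

$$f(x)=\phi(x-z)\prod_{z'\ne z}\sin\big(\xi_{z'}\cdot(x-z')\big),$$

where $\xi_{z'}$ is parallel to $z-z'$ and $\xi_{z'}\cdot(z-z')=n^{-4}$. Each $|\xi_{z'}|$ is at most $1/n$, so $f$ has spectrum in the ball of radius $3$ and $\|f\|\le C$. It vanishes on $Z\setminus z$, and $|f(z)|\ge(2n^4)^{-n-1}$. Now (6.1) bounds each diagonal entry of $K_Z^{-1}$, and hence its trace. This proves (6.9).

**Proof of Theorem 5.1.** We may assume that $n$ is large. We may also assume that $\hat\ell$ is symmetric in the data: among its values on all orderings of the data, use the smallest one that maximises $\operatorname{miss}(n^4)$.

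Let $Z$ consist of $n+2$ independent data points. Except with probability $O(1/n)$, their mutual distances are at least $n^{-3}$, and we assume this. For each pair $T\subset Z$, let $\ell_T$, $\mu_T$ and $Q_T$ be fitted to $Z\setminus T$, and put $W_T=\ell_T^dQ_T$. Let $r=n^{-6/5}$. Call $T$ *bad* if both of its points are at distance at least $r$ from $Z\setminus T$ and are missed at level $n^4$.

We claim that if $T\ne T'$ are bad and $\ell_T\le\ell_{T'}$, then $W_{T'}>2W_T$. Suppose otherwise, and take $z\in T\setminus T'$. The function

$$f(x)=\big(\mu_{T'}(x)-\mu_T(x)\big)\prod_{z'\in T'\setminus T}\sin\Big(\frac{(z-z')\cdot(x-z')}{2\sqrt{L_0}\,|z-z'|}\Big)$$

vanishes on $Z\setminus T$. There are at most two sine factors, and $\mu_{T'}(z)=y_z$, so

$$|f(z)|\ge\frac{cr^2}{L_0}\,|y_z-\mu_T(z)|.$$

The product of the sines is a combination of at most four exponentials with frequencies at most $L_0^{-1/2}$. Apply Lemma 6.1 to each mean at its own lengthscale, and then use (6.8). This gives

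$$\|f\|_{\ell_T}^2\le C\ell_T^{-d}(W_T+W_{T'})\le CQ_T.$$

By (6.1), $\Delta(z\mid Z\setminus T)\le CL_0^2r^{-4}Q_T\le n^7Q_T$. Thus $z$ is not missed at level $n^4$, which proves the claim.

The values $W_T$ of any two bad pairs therefore differ by a factor greater than two. Let $m_T=\max_{z\in Z\setminus T}y_z^2$. This takes at most three values as $T$ varies, and

$$n^{-3d-1}m_T\le W_T\le e^{L_0}m_T.$$

At most one bad pair has $W_T=0$. It follows that there are at most $CL_0$ bad pairs.

Let $\varepsilon$ be the conditional probability that a new point is both missed and at distance at least $r$ from the training inputs. By exchangeability,

$$\mathbb E\varepsilon^2=\mathbb P\{\text{the last two points form a bad pair}\}\le\frac Cn+\frac{CL_0}{n^2}\le\frac{C\log n}n.$$

A new input lies within $r$ of the training inputs with probability at most $Cnr^d\le Cn^{-1/5}$. Adding this to $\mathbb E\varepsilon$ completes the proof. ∎

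**Proof of Theorem 5.3.** Each event used below has probability tending to one. We may assume that the inputs are at mutual distances at least $n^{-5/2}$ and that $|\mathsf y|^2\le n^2$. Write $\lambda_\ell=\lambda_{\min}(K_\ell)$ and $Q_\ell=\mathsf y^{\mathsf T}K_\ell^{-1}\mathsf y$.

Maximising over the scale shows that $\hat\ell$ minimises $Q_\ell(\det K_\ell)^{1/n}$. At $\ell=n^{-3}$ we have $\lambda_\ell\ge1/2$ and $\det K_\ell\le1$. Hence

$$Q_{\hat\ell}(\det K_{\hat\ell})^{1/n}\le2n^2. \tag{6.10}$$

*Step 1: A lower bound on $Q_\ell$.* By (6.8) and (6.9), the function $\ell^d/\lambda_\ell$ is continuous and increasing, with values in $[n^{-3d},e^{L_0}]$. We can therefore choose $O(L_0)$ lengthscales $\ell_i$, depending only on the inputs, such that every $\ell\in[n^{-3},1]$ has an $\ell_i\le\ell$ with $\ell^d/\lambda_\ell\le2\ell_i^d/\lambda_{\ell_i}$. Let $a_i$ be a unit eigenvector for $\lambda_{\ell_i}$.

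For a Matérn kernel of order $\nu$, the conditional variance at distance $r\le1$ from the conditioning set is at least $cr^{2\nu}$ (Karvonen and Oates, 2026, Theorem 4.1). Bounding the trace of the inverse shows that the true covariance matrix of $\mathsf y$ has smallest eigenvalue at least $n^{-C}$. Given the inputs, each $a_i^{\mathsf T}\mathsf y$ is thus Gaussian with variance at least $n^{-C}$. A union bound gives $(a_i^{\mathsf T}\mathsf y)^2\ge n^{-C-4}$ for all $i$.

By (6.8), $\ell^dQ_\ell\ge\ell_i^dQ_{\ell_i}\ge\ell_i^d(a_i^{\mathsf T}\mathsf y)^2/\lambda_{\ell_i}$. Hence $Q_\ell\ge n^{-C}/\lambda_\ell$ for all $\ell$, and (6.10) yields

$$(\det K_{\hat\ell})^{1/n}/\lambda_{\hat\ell}\le n^C. \tag{6.11}$$

From now on $\ell=\hat\ell$, and $L$ is given by (1.2). Suppose that a subset $X'$ of at least $\gamma n$ inputs satisfies

$$\lambda_{\min}(K_{X'})\ge n^{-C}e^{-L/2}. \tag{6.12}$$

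By eigenvalue interlacing, the left side of (6.11) is then at least $(n^{-C-2}e^{L/2})^\gamma$. Thus (6.12) implies

$$L\le C\gamma^{-1}\log n. \tag{6.13}$$

*Step 2: A lower bound on $L$.* By Lemma 6.2, a ball of radius $\ell\sqrt L$ contains at most $CL^d$ inputs. Covering the cube by such balls gives $n^{1/d}\le C(L+\sqrt L/\ell)$. Therefore

$$L\ge c_1\min(n^{1/d},\ \ell^2n^{2/d}). \tag{6.14}$$

Put $C_6=\max(1,4d/c_1)$.

*Step 3: Long lengthscales are not selected.* Let $p=\lfloor n^{1/d}/(\log n)^2\rfloor$, and let $X'$ consist of the first $\binom{p+d}d$ inputs. For each $x_i\in X'$, choose a polynomial $\psi_i$ of degree at most $p$ that vanishes on $X'\setminus x_i$, depends only on those inputs, and has a coefficient vector of unit length. Bernstein's inequality and Cauchy's estimates give $\sup_{[0,1]^d}|\psi_i|\ge C^{-p}$.

The Remez inequality of Brudnyi and Ganzburg (1973) states that

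$$\sup_{[0,1]^d}|\psi_i|\le\Big(\frac{4d}{\operatorname{vol}A}\Big)^p\sup_A|\psi_i|$$

for every $A\subset[0,1]^d$ of positive volume. The set on which $|\psi_i|\le n^{-3p}$ therefore has volume $O(n^{-3})$. By a union bound, we may assume that $|\psi_i(x_i)|>n^{-3p}$ for all $i$.

The function $e^{-|x|^2/(2\ell^2)}\sum_\alpha c_\alpha x^\alpha$ has squared norm $\sum_\alpha\ell^{2|\alpha|}\alpha!\,c_\alpha^2$ (Minh, 2010). For $\psi_i$ this is at most $p!\le n^p$. Applying (6.1) and bounding the trace of the inverse, we obtain

$$\lambda_{\min}(K_{X'})\ge n^{-7p-1}e^{-d/\ell^2}\qquad\text{for all }\ell\le1.$$

Suppose that $\ell^2>C_6n^{-1/d}$. Then $L\ge c_1n^{1/d}$ by (6.14), while $d/\ell^2\le L/4$ and $p\log n=o(L)$. Thus (6.12) holds with $\gamma\asymp(\log n)^{-2d}$. By (6.13), $L\le C(\log n)^{2d+1}$, which is a contradiction for large $n$.

*Step 4: Proof of (a).* We now know that $\ell^2\le C_6n^{-1/d}$, so (6.14) gives $L\ge c\ell^2n^{2/d}$.

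Fix a small $\gamma>0$. Among the first $\lceil2\gamma n\rceil$ inputs, keep those at distance at least $r=c(\gamma n)^{-1/d}$ from all earlier inputs. If $c$ is small, independently of $\gamma$, each input is kept with conditional probability at least $3/4$. We may therefore assume that the kept set $X'$ has at least $\gamma n$ points. For $r$-separated points in the cube, Corollary 12.4 of Wendland (2005) gives

$$\lambda_{\min}(K_{X'})\ge c\ell^de^{-C\ell^2/r^2}\ge cn^{-3d}e^{-C\gamma^{2/d}L}.$$

For a sufficiently small constant $\gamma$, this implies (6.12). Hence $L\le C\log n$ and $\ell^2\le Cn^{-2/d}\log n$.

*Step 5: The remaining claims.* Conditionally on $f_0$, the data are independent and identically distributed. Part (b) follows from (a) and Theorem 4.1, with $\delta=1/n$ and $H(e^{-CL})\le C'L$.

If $x$ is at distance $r$ from the inputs, then

$$1-v(x)\le|\mathsf k(x)|^2/\lambda_\ell\le\exp(L-r^2/\ell^2).$$

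By (a), this is at most $n^{-2}$ when $r\ge Cn^{-1/d}\log n$, which proves (c).

At these points, Cauchy–Schwarz gives $\mu(x)^2\le(1-v(x))Q_\ell\le\hat s^2/n$. Lemma 6.2 bounds the row sums of $K_\ell$ by $CL^d$, so

$$\hat s^2\ge\frac c{(\log n)^d}\cdot\frac1n\sum_{i=1}^nf_0(x_i)^2.$$

Almost surely, $f_0$ is bounded on the cube and the last average has a positive limit. The final assertion follows. ∎
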